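# The Price of Not Knowing the Channel: Optimal Progressive Gradient Transmission for Vehicular Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vehicular federated learning (VFL), a vehicle starts uploading its gradient without knowing how much of it will arrive. Progressive transmission with online resource allocation has been proposed for this setting. However, it is not known how close any such scheme can come to one that knows the future. In this paper, we determine this gap up to constant factors, over all codes, interactive protocols, and bandwidth and power allocations, under arbitrary mobility and fading. For gradients of dimension $I$ whose sorted magnitudes decay as $i^{-\alpha}$, the optimal competitive ratio of the aggregation error is $\Theta((\log I)^{\max\{1,\,4\alpha-2\}})$ for $1/2<\alpha<1$, $\Theta(\log I)$ for $\alpha=1$, and $\Theta(1)$ for $\alpha>1$. Even when there are no resources to allocate, unknown upload lengths cost $\Theta((\log I)^{2\alpha-1})$, $\Theta(\log\log I)$ and $\Theta(1)$, respectively. These ratios are attained by a code that uses no feedback and a scheduler that ignores the data. We also give a closed form for the optimal error when the future is known, valid for every decay profile, dimension and set of upload budgets.

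## I. Introduction

In VFL, a roadside unit (RSU) trains a model from gradients computed by passing vehicles. A vehicle can transmit only while it is in coverage. It shares a fading uplink with other vehicles and has little energy to spend. The number of bits it will deliver is therefore unknown when its upload begins.

Yan, Chen, Sun, Zhou and Niu [1] address this difficulty with FedPGT. They assume that sorted gradient magnitudes obey a power law, send the entries from largest to smallest, and allocate resource blocks (RBs) and power by a Lyapunov method. Their guarantee compares the online allocation with the best offline allocation for the same transmission order, up to an additive term proportional to the number of slots. This leaves the underlying question open: *how much accuracy must be lost because the future is unknown, if the code, the aggregation rule and the allocation may all be redesigned?*

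One might hope that nothing is lost. A single source can be described progressively at almost no cost [2], [3], and unknown computing speeds cost only a constant factor in parallel optimization [4]. Gradient aggregation behaves differently because uploads complement one another. The part of the gradient on which a short upload is most useful depends on the uploads that come later.

The main contributions are as follows.

- We determine the optimal competitive ratio, up to constants, for every exponent $\alpha>1/2$ (Theorem 2). It changes form at $\alpha=3/4$ and at $\alpha=1$. The lower bounds allow arbitrary encoders, unlimited feedback and data-dependent scheduling.

- We characterize the best error achievable with full knowledge of the future, up to universal constants, for every channel trace and every decay profile (Theorem 1).

- We give an explicit scheme that attains the optimal ratio. It needs no channel statistics, and knows neither the number of vehicles nor the length of the round. In contrast, sending entries from largest to smallest has an infinite ratio under any scheduler.

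Section II reviews related work, and Section III gives the model. Section IV formulates the problem and states the main theorems. Section V presents the scheme, Section VI gives the lower bounds, and Section VII concludes.

## II. Related Work

### A. Learning and Allocation over Time-Varying Channels

The closest work is [1], from which we take the problem and the gradient model. Hegde et al. [5] adapt compression levels to a stochastic network state. Tyurin [4] obtains optimal time complexities for arbitrarily varying computing speeds, with complete gradients.

Online allocation has been studied for objectives such as throughput and fairness. Spending a fixed budget under unknown future gains costs a logarithmic factor, in one-way trading [6] and in power control [7]. Guarantees that hold for many fairness objectives at once appear in [8], [9]. Our scheduler combines the classification idea of [10] with the factor-two analysis of greedy allocation [11], and one of our hard traces uses the rising-price construction from [6]. The new questions are which objective the best code induces, and how the losses from coding and allocation combine.

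### B. Compression and Estimation under Communication Constraints

Unbiased quantization and sparsification are developed in [12], [13]. Zukerman et al. [14] remove the bias of top-$k$ compression by sampling a segment of the sorted gradient. Our code uses this idea with dyadic segments.

Lower bounds under bit constraints are known for mean and distribution estimation [12], [15], for Gaussian means with unequal budgets [16], and for stochastic optimization [17], [18]. In these results the budgets are known when the protocol is designed. To our knowledge, the cost of not knowing them has not been determined before.

## III. System Model

Logarithms are to base two, norms are Euclidean, and $I\ge256$. The symbols $\lesssim$ and $\asymp$ hide universal constants. In statements about power laws, these constants may depend on $\alpha$.

### A. VFL Model

The RSU minimizes an $L$-smooth loss $F$ on $\mathbb R^I$. In round $r$ it broadcasts $w^{(r-1)}$, and each participating vehicle $n$ computes a stochastic gradient $g_n$. The RSU forms an estimate $\hat\mu$ of $\mu=\nabla F(w^{(r-1)})$ and sets $w^{(r)}=w^{(r-1)}-\hat\mu/L$.

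**Definition 1 (Compressible Gradients).** An *envelope* is a sequence $a_1\ge\dots\ge a_I>0$. Its class $\mathcal G$ consists of the vectors whose $i$-th largest magnitude is at most $a_i$ for every $i$. The *power law* of [1] is $a_i=Ci^{-\alpha}$ with $\alpha>1/2$. For this envelope we write $p=2\alpha-1$.

*Assumption 1:* Given the earlier rounds, the gradients of a round are independent draws from an unknown distribution $P$ on $\mathcal G$ with mean $\mu$. They are independent of mobility and fading. The envelope is known.

### B. Communication Model

We measure communication in *words* of $\ell=32+\lceil\log I\rceil$ bits, the cost of one entry in [1]. A round has finitely many slots and vehicles. Vehicle $n$ is present during an interval of slots that starts after its local computation, and it has transmission energy $E_n>0$. On arrival it registers by sending one word, whose content the protocol may choose. The scheduler of [1] similarly needs two fitted parameters from each vehicle.

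In slot $t$, the RSU chooses a vector $(\kappa_n(t),e_n(t))_n\in\mathcal F_t$ of nonnegative word counts and energies, subject to $\sum_te_n(t)\le E_n$. Absent vehicles receive zero. The set $\mathcal F_t$ is compact and convex, and is closed under multiplying any one vehicle's pair by a number in $[0,1]$. Two cases are of particular interest.

1) *OFDMA:* As in [1], each RB of bandwidth $\beta$ serves one vehicle, and each vehicle has a peak power. Power $p_{n,z}$ on RB $z$ with gain $h_{n,z}(t)$ yields $\frac{\tau\beta}{\ell}\log\big(1+\frac{p_{n,z}h_{n,z}(t)}{\beta N_0}\big)$ words for energy $\tau p_{n,z}$. Here $\tau$ is the slot length and $N_0$ is the noise density. We allow time sharing within a slot, so $\mathcal F_t$ is the convex hull of the resulting vectors.

2) *Dedicated links:* Each vehicle may take any $\kappa_n(t)\in[0,\bar\kappa_n(t)]$ at no energy cost. There is nothing to allocate, and only the coding problem remains.

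A vehicle sends only while present. By the end of slot $t$ it may have sent at most $\ell(1+\sum_{t'\le t}\kappa_n(t'))$ bits. Its final *budget*, in words, is

$$k_n=1+\sum_t\kappa_n(t).$$

A *trace* $\omega$ lists the presence intervals, the energies and the sets $\mathcal F_t$. Its feasible budget vectors form a compact convex set $\mathcal K(\omega)$.

### C. Transmission Protocols

All parties share random coins, and the downlink is free. Using the bits received so far, the RSU chooses each allocation and names the vehicle that sends the next bit. That bit may be any measurable function of the vehicle's gradient, the coins and everything the RSU knows. At the end of the round, the RSU outputs $\hat\mu$.

A *clairvoyant* protocol knows the whole trace. An *online* protocol learns $\mathcal F_t$, the vehicles present and their energies only at the start of slot $t$.

## IV. Problem Formulation

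### A. Convergence Analysis

The *aggregation error* of a protocol $\mathsf A$ on a trace $\omega$ is

$$\mathcal E(\mathsf A,\omega)=\sup_P\mathbb E\|\hat\mu-\mu\|^2 .$$

Smoothness gives $F(w^{(r)})\le F(w^{(r-1)})-(\|\mu\|^2-\|\hat\mu-\mu\|^2)/(2L)$. Summing over rounds with traces $\omega^{(1)},\dots,\omega^{(R)}$ yields

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w^{(r)})\|^2\le\frac{2L\,(F(w^{(0)})-\inf F)}R+\frac1R\sum_{r=1}^R\mathcal E(\mathsf A,\omega^{(r)}).\tag{1}$$

Following [1], we minimize the contribution of each round to the convergence bound. Let $\mathcal E^*(\omega)$ be the infimum of $\mathcal E(\mathsf A,\omega)$ over clairvoyant protocols.

To describe $\mathcal E^*$, let $J=\lfloor\log I\rfloor$. For $0\le j\le J$, *band* $j$ of a gradient consists of the entries whose ranks lie in $[2^j,2^{j+1})$, with ties broken by index. Define

$$v_j=2^ja_{2^j}^2,\qquad d_j=2^j\,\frac{J+2-j}{J+2},\qquad u_j=\sqrt{v_jd_j},\qquad U_j=\sum_{i\le j}u_i .$$

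Thus $v_j$ bounds the squared norm of band $j$, and $d_j$ is roughly the number of words needed to describe it. We have $d_0=1$ and $4/3\le d_{j+1}/d_j\le2$, so $\sum_{i\le j}d_i\le4d_j$. For a budget vector $\mathbf k$, put

$$W_{\mathbf k}(x)=x+\sum_n\min\{k_n,x\},\qquad D(\mathbf k)=\sum_{j=0}^J\frac{u_jU_j}{W_{\mathbf k}(d_j)}.\tag{2}$$

**Theorem 1 (Clairvoyant Error).** *For every envelope and every trace,*

$$\mathcal E^*(\omega)\asymp\min_{\mathbf k\in\mathcal K(\omega)}D(\mathbf k).$$

*Proof:* See Appendix D. □

**Remark 1.** Take a power law with $\alpha<1$ and $N$ vehicles with $k$ words each, where $Nk\le\sqrt I$. Then $D\asymp C^2(N^{-1}+(Nk)^{-p})$, whereas truncating to the top $k$ entries can leave an error of order $C^2k^{-p}$. Unlike the objective of [1], $D$ is not a sum of per-vehicle terms.

### B. Problem Formulation

We seek the optimal *competitive ratio*

$$\rho=\inf_{\mathsf A\text{ online}}\ \sup_\omega\ \frac{\mathcal E(\mathsf A,\omega)}{\mathcal E^*(\omega)}.\tag{3}$$

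Let $\rho_0$ be the same quantity with the supremum restricted to dedicated links.

**Theorem 2 (Price of Not Knowing the Channel).** *For the power law, $\rho_0$ and $\rho$ have the following orders, up to constants that depend only on $\alpha$.*

| | $\frac12<\alpha\le\frac34$ | $\frac34<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|---|
| $\rho_0$ (coding only) | $(\log I)^{2\alpha-1}$ | $(\log I)^{2\alpha-1}$ | $\log\log I$ | $1$ |
| $\rho$ (coding and allocation) | $\log I$ | $(\log I)^{4\alpha-2}$ | $\log I$ | $1$ |

*The lower bounds on $\rho$ already hold for OFDMA traces. For every envelope, $\rho_0\lesssim\log I$ and $\rho\lesssim(\log I)^2$.*

*Proof:* Combine Propositions 1 and 2 below. □

Letting $\alpha$ approach one from below shows that the exponents $1$ and $2$ in the last statement cannot be reduced.

**Remark 2.** For $\alpha<1$, the exponents arise as follows. The code must hedge among about $\log I$ bands, and the scheduler among about $\log I$ levels of energy efficiency. Dividing the budgets by $\Lambda$ normally multiplies the error by only $\Lambda^p$, because the RSU can fall back on fewer bands. This gives the exponents $p$ and $2p$. When the fleet is large enough to resolve all $I$ coordinates, the error can be inversely proportional to the budgets. The energy hedge is then paid in full, which gives the exponent $1$.

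For small fleets, the price does not depend on the dimension.

**Corollary 1.** *Let $1/2<\alpha<1$ and $2\le N\le I^{p/4}$. If (3) is restricted to traces with at most $N$ vehicles, then $\rho_0\asymp(\log N)^{2\alpha-1}$ and $\rho\asymp(\log N)^{4\alpha-2}$.*

*Proof:* See Appendix G. □

**Remark 3.** Sending entries from largest to smallest has an infinite ratio for every power law. Give $N$ vehicles one word each. The constant gradients $(a_1,a_2,0,\dots)$ and $(a_1,-a_2,0,\dots)$ produce the same messages, so every decoder has error at least $a_2^2$ on one of them. By Theorem 1, $\mathcal E^*\to0$ as $N\to\infty$.

## V. Progressive Gradient Transmission Scheme

### A. Gradient Coding

Each vehicle produces an unending stream of words, starting with its registration word. For each word of vehicle $n$, the shared coins independently select band $j$ with probability $\pi_{n,j}$, where $\sum_j\pi_{n,j}\le1$. With the remaining probability the word is blank. A word for band $j$ encodes an unbiased estimate of that band, as specified in Appendix A.

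Suppose the RSU receives $K_{n,j}$ complete words from vehicle $n$ on band $j$. Let $\bar Z_{n,j}$ be the average of their estimates, or zero if there are none. The RSU outputs

$$\hat\mu=\sum_{j=0}^J\frac{\sum_nc_{n,j}\bar Z_{n,j}}{d_j+\sum_nc_{n,j}},\qquad c_{n,j}=\min\{K_{n,j},d_j\}.\tag{4}$$

The cap on $c_{n,j}$ stops one long upload from dominating the average. The term $d_j$ shrinks poorly observed bands toward zero.

**Lemma 1 (Coding Error).** *For any deterministic budgets $k_n\ge1$ and any $P$,*

$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\sum_{j=0}^J\frac{u_j^2}{d_j+\sum_n\min\{\pi_{n,j}k_n,d_j\}}.$$

*Proof:* See Appendix A. □

### B. RB and Power Allocation

The RSU simulates $J+1$ schedules. Schedule $l$ is aimed at vehicles that could deliver $d_l$ words. It keeps a counter $z_{n,l}$ for each vehicle, initially zero. In slot $t$ it solves the convex program

$$\max_{(\kappa,e)\in\mathcal F_t}\ \sum_n\kappa_n\quad\text{s.t.}\quad e_n\le\frac{2E_n}{d_l}\kappa_n,\quad z_{n,l}+\kappa_n\le\frac{d_l}2\quad\text{for all }n,\tag{5}$$

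and adds $\kappa_n$ to $z_{n,l}$. The two constraints ensure that this schedule spends at most $E_n$ of the energy of vehicle $n$.

Fix weights $\nu_0\ge\dots\ge\nu_J\ge0$ with sum at most one. The actual allocation is the $\nu$-weighted sum of the solutions of (5). It belongs to $\mathcal F_t$ and respects every energy budget.

**Lemma 2 (Allocation Guarantee).** *Let $\mathbf k$ be the resulting budgets. For every $\mathbf k^*\in\mathcal K(\omega)$, all $0\le i,j\le J$ and all $\pi\in[0,1]$,*

$$d_j+\sum_n\min\{\pi k_n,d_j\}\ \ge\ \frac1{24}\min\Big\{\pi\nu_i,\frac{d_j}{d_i}\Big\}\,W_{\mathbf k^*}(d_i).$$

*On dedicated links, using every link fully gives the same bound with $\nu_i$ replaced by $1$.*

*Proof:* See Appendix B. □

### C. The Overall Procedure

All vehicles use the same probabilities $\pi_{n,j}=\pi_j$. The weights are as follows.

| Case | $\pi_j$ | $\nu_j$ |
|---|---|---|
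| Any envelope | $\frac1{J+1}$ | $\frac1{J+1}$ |
| $\alpha<1$ | $\frac1{2(J+1)}+\frac1{4(J+1-j)^2}$ | $\frac1{J+1}$ |
| $\alpha=1$ | $\frac1{2\sqrt{(j+1)(J+1)}}$ | $\pi_j$ |
| $\alpha=1$, dedicated links | $\frac1{(j+1)(1+\ln(J+1))}$ | not used |
| $\alpha>1$ | $u_j/U_J$ | $\frac1{J+1}$ |

**Algorithm 1.**

1. Each arriving vehicle sorts its gradient and starts its stream.
2. In each slot, the RSU solves (5) for every $l$ and applies the weighted sum of the solutions. On dedicated links it uses every link fully instead.
3. Each vehicle continues its stream as far as its allocation permits.
4. Whenever the round ends, the RSU outputs (4).

**Proposition 1.** *Algorithm 1 attains all the upper bounds in Theorem 2.*

*Proof:* See Appendix E. □

## VI. Limits of Online Transmission

### A. Information Requirements of the Bands

The next lemma says that the bands compete for the transmitted bits, however the gradients are encoded. The number $Y_j$ measures, in words, what the RSU learns about band $j$. Expectations include the random choice of $P$.

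**Lemma 3 (Band Information).** *There are universal constants $c>0$ and $A\ge1$ with the following property. For any numbers $X_j\ge d_j$ there is a random distribution $P$ on $\mathcal G$ such that every protocol and trace define numbers $Y_j\ge0$ satisfying (a)–(c).*

*(a) The error satisfies*

$$\mathbb E\|\hat\mu-\mu\|^2\ge c\sum_j\frac{u_j^2}{X_j}\Big(1-\frac{AY_j}{X_j}\Big)_+ .$$

*(b) For every $j$, we have $\sum_{i\le j}Y_i\le A\sum_n\min\{\mathbb Ek_n,d_j\}$.*

*(c) Suppose that $X_j/d_j$ is nonincreasing and the protocol is online. Suppose also that the trace consists of a first part $\omega_1$, whose vehicles all leave, followed by $N_2\ge0$ new vehicles. Then*

$$Y_j\le Y'_j+AN_2d_j,\qquad\sum_jY'_j\le\sum_{n\in\omega_1}\mathbb Ek_n,$$

*where the numbers $Y'_j\ge0$ depend on the trace only through $\omega_1$.*

*Proof:* See Appendix C. □

### B. Hard Traces

In the first part of a hard trace, $N_1$ vehicles visit one after another. We use two versions.

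1) *Short visits:* The links are dedicated, and each vehicle can send only its registration word.

2) *Rising gains:* The uplink is OFDMA. Vehicle $n$ passes through stages $l=0,\dots,G_n$ and then leaves without notice. The $G_n\in\{0,\dots,J\}$ are independent, with $\Pr(G_n\ge l)=2^{-l}$. In stage $l$, every RB has the gain $h$ given by $hE_n/(\ell N_0\ln2)=2^l$. Each stage is long enough for the vehicle to spend all its energy below peak power and at a signal-to-noise ratio of at most one.

In the second part, $N_2$ vehicles visit, and each can deliver at least $d_J$ words. All these traces can be padded to a common length, so knowing the number of slots does not help.

**Proposition 2.** *These traces force all the lower bounds in Theorem 2.*

*Proof:* See Appendix F. □

**Remark 4.** The bound $\rho\gtrsim\log I$ for $\alpha\le1$ uses only the first part. It therefore holds even for statistically identical, independent vehicles whose channel law is known.

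## VII. Conclusion

We determined how much aggregation accuracy is lost when mobility and fading are not known in advance. The loss is unbounded for $\alpha\le1$, but it is at most of order $(\log I)^2$ for every envelope. For every power law, a separately designed code and scheduler attain its optimal order.

The model allows time sharing within a slot and one registration word per vehicle, and we have not determined the ratio without these features. Our lower bounds concern the worst-case error of a round, which is the quantity in (1). The corresponding question for optimizers that combine information across rounds remains open.

## Appendix A: Proof of Lemma 1

**An inverse moment bound.** If $S$ is a sum of independent variables with values in $[0,x]$, then

$$\mathbb E\frac1{x+S}\le\frac7{x+\mathbb ES}.\tag{6}$$

Indeed, $\operatorname{Var}S\le x\,\mathbb ES$, so Chebyshev's inequality gives $\Pr(S<\mathbb ES/2)\le4x/\mathbb ES$. The left side is therefore at most $\min\{1/x,6/\mathbb ES\}$.

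**One word.** Let $g^{(j)}$ be the restriction of $g$ to its band $j$. We construct a one-word estimate $Z$, supported on that band, with

$$\mathbb E[Z\mid g]=g^{(j)},\qquad\mathbb E[\|Z\|^2\mid g]\lesssim u_j^2.\tag{7}$$

Put $s=2^j$, $\theta=I/s$ and $q=\lfloor\log I/(2\log(12\theta))\rfloor$. Note that $\log(12\theta)\asymp J+2-j$. Each entry to be sent is first rounded at random, without bias, to $\pm a_s$.

If $q=0$, then $d_j\asymp s$. The vehicle sends the index and rounded sign of a uniformly chosen entry of the band. The RSU multiplies this entry by the size of the band. Then $\|Z\|^2\le s^2a_s^2\asymp u_j^2$.

If $q\ge1$, then $q\asymp s/d_j$. Let $m=\lceil q\theta\rceil$, so that $m+1\le3q\theta\le(12\theta)^q\le\sqrt I$. The coins select a uniform set of $m$ coordinates. Let $B$ be the number of them that lie in the band. The vehicle sends $B$ and a uniform subset of $\min\{B,q\}$ of these entries, with their rounded signs.

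There are at most $(2em/q)^q\le(12\theta)^q\le\sqrt I$ signed subsets of size at most $q$. Hence there are at most $I$ messages, and one word suffices. The RSU multiplies the received entries by $(I/m)\max\{1,B/q\}$, which makes $Z$ unbiased. Since $B$ is hypergeometric, $\mathbb EB\le2q$ and $\mathbb EB^2\le6q^2$. Thus

$$\mathbb E[\|Z\|^2\mid g]\le(I/m)^2a_s^2\,\mathbb E[B+B^2/q]\le8s^2a_s^2/q\asymp u_j^2 .$$

**Aggregation.** Condition on all the counts $K_{n,j}$, and write $c_j=\sum_nc_{n,j}$. The bands of one gradient have disjoint supports. By Jensen's inequality, the squared bias of (4) is

$$\Big\|\mathbb E\sum_j\frac{d_j}{d_j+c_j}g^{(j)}\Big\|^2\le\sum_j\frac{u_j^2d_j}{(d_j+c_j)^2}.$$

Different words use independent coins. When $K_{n,j}\ge1$, (7) therefore gives

$$\mathbb E\|\bar Z_{n,j}\|^2\lesssim v_j+u_j^2/K_{n,j}\lesssim u_j^2/c_{n,j}.$$

The vehicles are independent, and the vectors $\bar Z_{n,j}$ of one vehicle have disjoint supports. So the variance of (4) is $\lesssim\sum_ju_j^2c_j/(d_j+c_j)^2$, and the conditional error is $\lesssim\sum_ju_j^2/(d_j+c_j)$.

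For a binomial variable $K$ and $d\ge1$, size biasing and Jensen's inequality give

$$\mathbb E\min\{K,d\}\ge\mathbb E\frac{dK}{K+d}\ge\frac{d\,\mathbb EK}{\mathbb EK+1+d}\ge\frac13\min\{\mathbb EK,d\}.$$

Here $\mathbb EK_{n,j}=\lfloor k_n\rfloor\pi_{n,j}\ge k_n\pi_{n,j}/2$. Applying (6) to each $c_j$ completes the proof.

## Appendix B: Proof of Lemma 2

Fix a feasible schedule $(\kappa^*,e^*)$ with budgets $\mathbf k^*$, and let $S_l=\{n:k_n^*-1\ge d_l\}$. Write $z_{n,l}$ for the final counters. We first show that

$$\sum_nz_{n,l}\ge d_l|S_l|/4.\tag{8}$$

Let $n\in S_l$. The slots in which $e_n^*(t)>2E_n\kappa_n^*(t)/d_l$ carry at most $d_l/2$ of its words. Remove them, and scale its remaining allocations so that they carry exactly $d_l/2$ words. Multiply these allocations further by $1-2z_{n,l}/d_l$, and switch off all vehicles outside $S_l$.

Vehicle $n\in S_l$ now receives $d_l/2-z_{n,l}$ words in total. Since the counters only increase, this modified allocation is feasible for (5) in every slot. Optimality in each slot gives $\sum_nz_{n,l}\ge\sum_{n\in S_l}(d_l/2-z_{n,l})$, which implies (8).

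Now put $y_n=1+\sum_{l\le i}z_{n,l}$. Then $y_n\le3d_i$ and $k_n\ge\nu_iy_n$. If $k_n^*\ge2$, some $l\le i$ satisfies $n\in S_l$ and $d_l\ge\frac12\min\{k_n^*-1,d_i\}$. Summing (8) over $l\le i$ and counting the registration words therefore gives

$$\sum_ny_n\ge\frac18\sum_n\min\{k_n^*,d_i\}.$$

Finally, $\min\{\pi k_n,d_j\}\ge y_n\min\{\pi\nu_i,d_j/(3d_i)\}$. Summing over $n$ and adding $d_j=(d_j/d_i)d_i$ proves the bound. On dedicated links we have $\mathbf k\ge\mathbf k^*$, and the last step applies with $y_n=\min\{k_n,d_i\}$ and $\nu_i=1$.

## Appendix C: Proof of Lemma 3

**Construction.** Give band $j$ its own $b_j=\lceil2^j/16\rceil$ blocks of $M_j=\lceil2^{(J-j)/2}\rceil$ coordinates each. All blocks can be disjoint, because

$$\sum_jb_jM_j\le0.43I+7\sqrt I\le I .$$

A *symbol* in a block of band $j$ is a vector with one nonzero entry, equal to $\pm a_{2^j}$. There are $2M_j$ symbols, and their pairwise squared distances are at least $2a_{2^j}^2$. Since $\sum_{i\le j}b_i\le2^j$, every choice of one symbol per block gives a vector in $\mathcal G$. Moreover,

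$$b_j\log(2M_j)\asymp\ell d_j,\qquad B_j:=\sum_{i\le j}b_i\lceil\log(2M_i)\rceil\lesssim\ell d_j.\tag{9}$$

Let $m_j$ be the least power of two that is at least $X_j/d_j$. For each $j$ and $0\le s<m_j$, draw a vector $V_{j,s}$ with a uniform symbol in each block of band $j$. All symbols are independent. Write $V_j=(V_{j,s})_s$. Vehicle $n$ draws an independent uniform $\xi_n\in[0,1)$ and holds

$$g_n=\sum_jV_{j,\lfloor m_j\xi_n\rfloor}.$$

Given $V$, this defines a distribution $P$ with mean $\mu=\sum_jm_j^{-1}\sum_sV_{j,s}$.

Order the bands by increasing $m_j$, placing larger indices first in case of ties. Let $V_{\prec j}$ collect the bands that precede $j$. Let $\Pi$ be the sequence of uplink bits, and let $\Xi$ consist of the coins and all the $\xi_n$. With $\mathbb I$ denoting mutual information in bits, define

$$Y_j=\mathbb I(V_j;\Pi\mid V_{\prec j},\Xi)/\ell .$$

**Part (a).** Fix $\Xi$ and $V_{\prec j}$. Associate $V_{i,s}$ with the interval $[s/m_i,(s+1)/m_i)$. The intervals of later bands refine those of band $j$. The remaining symbols thus split into $m_j$ independent groups, one for each interval of band $j$. Each vehicle's gradient depends on only one group.

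The event that $\Pi$ takes a given value is an intersection of conditions on individual vehicles. It is therefore a product event across the groups. Hence the vectors $V_{j,s}$, $0\le s<m_j$, remain independent given $\Pi$. The error on the coordinates of band $j$ is at least the posterior variance of $m_j^{-1}\sum_sV_{j,s}$. This equals $m_j^{-2}$ times the sum of the posterior variances of the $m_jb_j$ symbols.

Consider one symbol, and let $y$ be its mutual information with $\Pi$ given $(V_{\prec j},\Xi)$. By Fano's inequality, guessing it with error probability at most $1/4$ requires

$$y\ge\log(2M_j)-0.812-\tfrac14\log(2M_j-1)\ge\tfrac18\log(2M_j).$$

So every guess errs with probability at least $\frac14(1-8y/\log(2M_j))$. Rounding the posterior mean to the nearest symbol shows that the expected posterior variance is at least $\frac18a_{2^j}^2(1-8y/\log(2M_j))$.

The symbols are independent, so their values of $y$ sum to at most $\ell Y_j$. The error on band $j$ is therefore at least

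$$\frac{b_ja_{2^j}^2}{8m_j}\Big(1-\frac{8\ell Y_j}{m_jb_j\log(2M_j)}\Big)_+ .$$

Part (a) follows from (9) and $X_j\le m_jd_j<2X_j$.

**Part (b).** The bands are independent, so conditioning also on $V_{>j}$ cannot decrease the information that defines $Y_i$ for $i\le j$. The chain rule gives

$$\ell\sum_{i\le j}Y_i\le\mathbb I(V_{\le j};\Pi\mid V_{>j},\Xi).$$

Given $(V_{>j},\Xi)$, each gradient can be described in $B_j$ bits. Encode $\Pi$ as follows. Follow the protocol, but once a vehicle has sent $B_j$ bits, append a description of its gradient and omit its later bits. This is a prefix-free description from which $\Pi$ can be recovered. Its length is at most $2\sum_n\min\{\ell k_n,B_j\}$. Entropy is at most expected description length, so (9) and concavity give (b).

**Part (c).** Here $V_{\prec j}=V_{>j}$. Let $\Pi_1$ be the bits sent during $\omega_1$, and put $Y_j'=\mathbb I(V_j;\Pi_1\mid V_{>j},\Xi)/\ell$. These numbers depend only on $\omega_1$, because the protocol is online. By the chain rule, $\ell\sum_jY'_j=\mathbb I(V;\Pi_1\mid\Xi)$, which is at most the expected length of $\Pi_1$.

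Given $(\Pi_1,V_{>j},\Xi)$, the rest of $\Pi$ is determined by the $N_2$ new gradients. These take $N_2B_j$ bits to describe. Thus $\ell Y_j\le\ell Y_j'+N_2B_j$, and (9) completes the proof.

## Appendix D: Proof of Theorem 1

**Upper bound.** Fix $\mathbf k\in\mathcal K(\omega)$ and write $W_j=W_{\mathbf k}(d_j)$. Set

$$x_j=u_j\Big/\max_{i\ge j}\frac{U_i}{W_i}.$$

Then $\sum_{j\le i}x_j\le W_i$ for every $i$. Since $W_j$ is increasing,

$$\sum_j\frac{u_j^2}{x_j}\le\sum_ju_j\Big(\frac{U_j}{W_j}+\sum_{i>j}\frac{u_i}{W_i}\Big)\le2D(\mathbf k).$$

Add a fictitious vehicle $0$ with $k_0=\infty$. Every nonempty set $S$ of bands satisfies

$$\sum_{j\in S}x_j\le W_{\max S}\le\sum_{n\ge0}\min\Big\{k_n,\sum_{j\in S}d_j\Big\}.$$

By the max-flow min-cut theorem, there are $x_{n,j}\in[0,d_j]$ with $\sum_jx_{n,j}\le k_n$ and $\sum_{n\ge0}x_{n,j}=x_j$. For the real vehicles, use $\pi_{n,j}=x_{n,j}/k_n$. The $j$-th denominator in Lemma 1 is then at least $x_j$. Hence $\mathcal E^*(\omega)\lesssim D(\mathbf k)$.

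**Lower bound.** Let $\mathcal X$ be the set of vectors $x\ge0$ for which some $\mathbf k\in\mathcal K(\omega)$ satisfies

$$\sum_{i\le j}x_i\le\sum_n\min\{k_n,d_j\}\quad\text{for all }j .$$

This set is compact and convex. Let $x^*$ minimize $\sum_ju_j^2/(d_j+x_j)$ on $\mathcal X$, with value $\Phi$. Put $y_j=d_j+x_j^*$. First-order optimality gives

$$\sum_j\frac{u_j^2x_j}{y_j^2}\le\sum_j\frac{u_j^2x_j^*}{y_j^2}\le\Phi\qquad\text{for all }x\in\mathcal X .$$

Apply Lemma 3 with $X_j=2A^2y_j$. Even if the schedule depends on the data, convexity gives $\mathbb E\mathbf k\in\mathcal K(\omega)$. Thus $Y/A\in\mathcal X$ by (b). By (a), every protocol has error at least

$$c\Big(\frac\Phi{2A^2}-\frac{\Phi}{4A^2}\Big)\gtrsim\Phi .$$

It remains to compare $\Phi$ with $D$. We use a weighted form of the classical Hardy–Knopp inequality. Let $S_j=\sum_{i\le j}y_i$. Since $\sum_{i\le j}u_iU_i\ge U_j^2/2$, the Cauchy–Schwarz inequality gives $U_j^4\le4S_j\sum_{i\le j}u_i^2U_i^2/y_i$. Comparison with an integral gives $\sum_{j\ge i}u_j/U_j^3\le3/(2U_i^2)$. Therefore

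$$\sum_j\frac{u_jU_j}{S_j}\le4\sum_i\frac{u_i^2U_i^2}{y_i}\sum_{j\ge i}\frac{u_j}{U_j^3}\le6\Phi .$$

The vector $\mathbf k$ associated with $x^*$ satisfies $S_j\le4W_{\mathbf k}(d_j)$. Hence $D(\mathbf k)\le24\Phi$, which completes the proof.

## Appendix E: Proof of Proposition 1

Let $\mathbf k^*$ minimize $D$ on $\mathcal K(\omega)$. Write $W^*=W_{\mathbf k^*}$ and $D^*=D(\mathbf k^*)$. By Theorem 1, it suffices to compare the error with $D^*$. By Lemma 2, the $j$-th term in Lemma 1 is at most $24T_j(i)$ for every $i$, where

$$T_j(i)=\frac{\max\{u_j^2/(\pi_j\nu_i),\ v_jd_i\}}{W^*(d_i)}.\tag{10}$$

On dedicated links we read $\nu_i=1$.

For an arbitrary envelope, take $i=j$ and use $u_j\le U_j$. This gives ratio $O(J)$ on dedicated links and $O(J^2)$ in general.

For the power law, scale so that $C=1$. Then

$$v_j=2^{-pj},\qquad u_j^2=2^{(1-p)j}\,\frac{J+2-j}{J+2}.$$

**Case $\alpha>1$.** Here $U_J\asymp1$. With $N$ vehicles, Lemma 1 and $k_n\ge1$ bound the error by a constant times $U_J^2/(N+1)$. The first term of (2) gives $D^*\ge1/(N+1)$.

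**Case $\alpha=1$.** The sequence $u_j$ is nonincreasing, so $(j+1)u_j^2\le u_jU_j$. Take $i=j$ in (10). In general $1/(\pi_j\nu_j)=4(j+1)(J+1)$, which gives ratio $O(J)$. On dedicated links $1/\pi_j\lesssim(j+1)\log J$, which gives ratio $O(\log J)$.

**Case $\alpha<1$.** For $j\le i$,

$$2^{-(1-p)(i-j)}u_i^2\le u_j^2\le(1+i-j)\,2^{-(1-p)(i-j)}u_i^2.\tag{11}$$

Let $\lambda=1/\nu_i$, which is $1$ on dedicated links and $J+1$ in general. Put $\Lambda=\lambda(J+1)$ and $h=\lceil\log\Lambda\rceil$.

For $j\le J-2h$, choose $i=j+h$. Then $d_i\ge2^{h-1}d_j\ge\Lambda d_j/2$ and $1/(\pi_j\nu_i)\le2\Lambda$. Hence

$$T_j(i)\le\frac{4v_jd_i}{W^*(d_i)}=\frac{4\cdot2^{ph}u_i^2}{W^*(d_i)}.\tag{12}$$

The indices $i$ are distinct, so these terms sum to $O(\Lambda^pD^*)$.

For $j>J-2h$, choose $i=\min\{J,j+\lceil\log\lambda\rceil\}$. Then $v_jd_i\le2\lambda u_j^2$, so

$$T_j(i)\le\frac{4\lambda(J+1-j)^2u_j^2}{W^*(d_i)}.$$

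By (11), the terms with $i=J$ sum to $O(\lambda u_J^2/W^*(d_J))=O(\lambda D^*)$. When $i<J$, (11) gives $\lambda u_j^2\le(1+h)\lambda^pu_i^2$. These indices are again distinct, so their terms sum to $O(h^3\lambda^pD^*)$. This is $O(\Lambda^pD^*)$, because $h\lesssim\log J$.

The ratio is therefore $O(\Lambda^p+\lambda)$. This equals $O(J^p)$ on dedicated links and $O(J^{2p}+J)$ in general.

## Appendix F: Proof of Proposition 2

Every ratio is at least one. We may therefore assume that $\alpha\le1$, that $C=1$ and that $I$ is large. Below, $\Gamma\ge1$ is a sufficiently large constant.

**Online budgets.** With rising gains, $\ln(1+x)\le x$ shows that a fraction $f$ of the energy yields at most $2^lf$ words in stage $l$. Condition on the coins, the gradients and the earlier visits. Let $f_l$ be the fraction that vehicle $n$ would spend in stage $l$ if $G_n=J$. An online protocol acts in the same way until the vehicle leaves, so the conditional expectation of $k_n$ is at most

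$$1+\sum_l\Pr(G_n\ge l)\,2^lf_l\le2 .$$

With short visits, $k_n=1$. From now on, $Y_j$ and $Y'_j$ denote averages over the random first part. The inequalities in Lemma 3(a) and (c) survive this averaging, the former by convexity. In both versions,

$$\sum_jY'_j\le2N_1.\tag{13}$$

**Clairvoyant budgets.** With rising gains, a clairvoyant protocol can spend everything in the last stage. Since $\ln(1+x)\ge x/2$ on $[0,1]$, it obtains $k_n^*\ge2^{G_n-1}$. For integers $0\le s\le J$ we have $\mathbb E\min\{2^{G_n},2^s\}=1+s/2$. Since $(4/3)^i\le d_i\le2^J$, it follows that

$$\mathbb EW_{\mathbf k^*}(d_i)\gtrsim\begin{cases}N_1+N_2d_i&\text{for short visits},\\(i+1)N_1+N_2d_i&\text{for rising gains}.\end{cases}\tag{14}$$

The budgets $k_n^*$ are independent. Theorem 1 and (6) thus give

$$\mathbb E\,\mathcal E^*(\omega)\lesssim\sum_i\frac{u_iU_i}{\mathbb EW_{\mathbf k^*}(d_i)}.\tag{15}$$

The competitive ratio of a protocol is at least its average error divided by $\mathbb E\,\mathcal E^*(\omega)$. We bound this quotient in three ways.

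**Step 1: $\rho\gtrsim J$ for $\alpha\le1$.** Use rising gains with $N_1=I^2$ and $N_2=0$. Take $X_j=\Gamma N_1u_j/U_J$. These numbers are at least $d_j$, and $X_j/d_j$ is nonincreasing. By Lemma 3 and (13), the average error is at least

$$c\Big(\frac{U_J^2}{\Gamma N_1}-\frac{2AU_J^2}{\Gamma^2N_1}\Big)\gtrsim\frac{U_J^2}{N_1}.$$

By (14) and (15),

$$\mathbb E\,\mathcal E^*\lesssim\frac1{N_1}\sum_i\frac{u_iU_i}{i+1}\lesssim\frac{U_J^2}{JN_1}.$$

For $\alpha<1$, the last inequality follows from (11), which also gives $U_i\asymp u_i$. For $\alpha=1$, it follows from $u_i\le1$ and $U_J\asymp J$.

**Step 2: $\rho_0\gtrsim J^p$ and $\rho\gtrsim J^{2p}$ for $\alpha<1$.** Let $H$ be an integer with $1\le H\le J$, and suppose $N_1\ge Hd_H$. Put $\lambda=1$ for short visits and $\lambda=H$ for rising gains, and let $\Lambda=\lambda H$. Take $X_i=\max\{d_i,\Gamma N_1/H\}$.

By (13), some $j\in[H/2,H]$ has $Y_j'\le4N_1/H$. Choose

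$$N_2=\lceil N_1/(Hd_j)\rceil .$$

This choice changes neither the random distribution $P$ nor $Y'_j$. Lemma 3(c) gives $Y_j\lesssim N_1/H$, with a constant independent of $\Gamma$. By Lemma 3(a), the average error is $\gtrsim Hu_j^2/N_1$.

Let $j'=\min\{J,j+\lceil\log\Lambda\rceil\}$. In (15), use the first term of (14) for $i\le j'$ and the second term for $i>j'$. By (11) and $j'\ge H/2$,

$$\mathbb E\,\mathcal E^*\lesssim\frac{u_{j'}^2}{\lambda N_1}+\sum_{i>j'}\frac{v_i}{N_2}\lesssim\frac{\Lambda^{1-p}u_j^2}{\lambda N_1}+\frac{\Lambda^{-p}v_j}{N_2}\lesssim\Lambda^{-p}\,\frac{Hu_j^2}{N_1}.$$

The ratio is therefore $\gtrsim H^p$ for short visits and $\gtrsim H^{2p}$ for rising gains. Take $H=J$ and $N_1=I^2$.

**Step 3: $\rho_0\gtrsim\log J$ for $\alpha=1$.** Use short visits with $N_1=I^2$, and take $X_j=\Gamma N_1/((j+1)\log J)$. Consider the disjoint ranges of bands $[s,2s)$, where $s$ is a power of two in $[\sqrt J,J/4]$. Their number is of order $\log J$. By (13), one of them has $\sum_{s\le j<2s}Y_j'\lesssim N_1/\log J$.

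Choose $N_2=\lceil N_1/(d_{2s}\log J)\rceil$. Lemma 3(c) gives $\sum_{s\le j<2s}Y_j\lesssim N_1/\log J$, with a constant independent of $\Gamma$. On this range $1/2\le u_j^2\le1$. By Lemma 3(a), the average error is at least

$$c\Big(\frac{s^2\log J}{2\Gamma N_1}-\frac{4As^2(\log J)^2}{\Gamma^2N_1^2}\sum_{s\le j<2s}Y_j\Big)\gtrsim\frac{s^2\log J}{N_1}.$$

For $i\ge2s$ we have $N_2d_i\ge(4/3)^{i-2s}N_1/\log J$. Since $s\ge\sqrt J$, (15) gives

$$\mathcal E^*\lesssim\sum_i\frac{i+1}{N_1+N_2d_i}\lesssim\frac{s^2}{N_1}.$$

The ratio is $\gtrsim\log J$, which completes the proof.

## Appendix G: Proof of Corollary 1

Let $C=1$. Every admissible trace has $D^*\ge1/(N+1)$, so outputting zero has ratio $O(N)$. We may therefore assume that $N$ is large.

For the lower bounds, apply Step 2 of Appendix F with $N_1=\lfloor N/2\rfloor$ and $H=\lfloor\frac12\log N_1\rfloor$. Then $Hd_H\le4^H\le N_1$ and $N_2\le N_1$, so the traces have at most $N$ vehicles.

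For the upper bounds, let $H=\lceil p^{-1}\log N\rceil$. Use $\pi_j=1/(H+1)$ for $j\le H$ and $\nu_l=1/(2H+1)$ for $l\le2H$. Set all other weights to zero. In Lemma 1, the bands above $H$ contribute $\sum_{j>H}v_j\lesssim1/N\lesssim D^*$.

Put $\Lambda=H+1$ on dedicated links and $\Lambda=(H+1)(2H+1)$ in general, and let $h=\lceil\log\Lambda\rceil$. Since $N$ is large and $N\le I^{p/4}$, we have $h\le H$ and $3H\le J$. Thus (12) applies to every band $j\le H$, with $i=j+h\le2H$. The total error is $O(\Lambda^pD^*)$, as claimed.
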